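# The Limits of Accelerating Value Iteration with $n$ States: Matching Bounds for Discounted and Average-Reward Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Value Iteration (VI) converges geometrically in the span seminorm when the optimal policy is unique, unichain and aperiodic. The known lower bounds for its accelerated variants expire after about $n$ iterations, where $n$ is the number of states. We study what can be guaranteed after that point by any variant of VI whose coefficients are fixed in advance. Under the same assumption, we show that *(i)* in the average-reward case the worst-case span of the Bellman residual after $t$ iterations is $\Omega(t^{-1-2/n})$, and *(ii)* in both cases, if VI contracts at rate $\bar\gamma$, then accuracy $\epsilon$ requires $\Omega\big((1-\bar\gamma)^{-n/(n+2)}\log(1/\epsilon)\big)$ iterations. A new anchored method attains both bounds for policy evaluation, and for control when started near the optimal values. All constants are independent of $n$.

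## 1 Introduction

Value Iteration is the basic algorithm for Markov Decision Processes (MDPs), and two recent analyses describe its speed very differently. Lee and Ryu (2025) prove that, in the average-reward case, no method built from linear combinations of Bellman residuals can reduce the residual faster than $1/t$. Mustafin, Sheng and Baumann (2025) prove that VI converges geometrically, at a rate $\gamma\iota^{1/n^2}$ with an MDP-dependent $\iota<1$, if the optimal policy is unique, unichain and aperiodic. They reconcile the two results by observing that the lower bound uses the $\ell^\infty$ norm and covers only $t\le n-2$. This leaves open how much better one can do in the span seminorm once $t$ is large compared with $n$.

A small example shows the obstacle. Place $n$ states on a ring, and at each step move forward by a geometrically distributed number of positions with mean $a$ (Appendix A). All transition probabilities are positive, so VI converges geometrically for each $a$. For small $a$, however, the error rotates around the ring while it slowly decays, and a method that does not know $a$ must damp all speeds of rotation at once. We show that on rings with 20 states no choice of step sizes, momentum or anchoring can guarantee a relative residual below $1/(132(t+1))$, for any $t$ up to one million.

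In this paper, we find the exact rate that this obstacle imposes for every $n$. One argument covers both reward criteria.

**Contributions.** We consider *preset methods*, whose coefficients do not depend on the transition probabilities or rewards.

- We show that the iteration count of Mustafin et al. (2025) cannot be improved by any preset method beyond
$$\Omega\left(\frac{\log(1/\epsilon)}{\big(\log(1/\gamma)+\frac{\log(1/\iota)}{n^2}\big)^{n/(n+2)}}\right).$$
- We show that in the average-reward case, with no bound on $\iota$, the worst-case span of the residual is $\Omega(t^{-1-2/n})$ for every $t$. Thus the $1/t$ barrier lasts for $2^n$ iterations.
- We give an explicit method that matches both bounds whenever the Bellman operator is affine along its run. The analysis rests on a resolvent inequality for $n$-state Markov chains with the optimal angle and an absolute constant.

**Previous Work.** Geometric convergence of undiscounted VI goes back to Schweitzer and Federgruen (1979). Goyal and Grand-Clément (2023) and Akian et al. (2022) accelerate policy evaluation under conditions on the spectrum of the transition matrix. Anchoring (Halpern, 1967) gives residuals of order $1/t$ without such conditions (Lee and Ryu, 2023, 2025; Zurek and Chen, 2025), and Bravo et al. (2026) optimize it in general normed spaces. The lower bounds of Goyal and Grand-Clément and of Lee and Ryu allow MDP-dependent coefficients, but they need more states than iterations.

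In convex optimization, Arjevani et al. (2016) and Arjevani and Shamir (2016) removed a similar dimension requirement by restricting how coefficients are chosen. We borrow this idea. Analyzing linear iterations through conformal maps is classical (Eiermann et al., 1985; Nevanlinna, 1993). Our lower bound is an explicit form of the Bernstein–Walsh argument behind Szegő's (1925) inequality for polynomials at a corner.

Dmitriev and Dynkin (1946) found the angle at $1$ of the set of eigenvalues of $n\times n$ stochastic matrices, and Karpelevich (1951) described the whole set. Eigenvalues alone do not give finite-time bounds for non-normal matrices, so we make their convex-hull argument quantitative. Our method combines fractional summation (Lubich, 1986), the extrapolation of Popov (1980), and Cesàro weights, whose link to resolvent conditions is described by Strikwerda and Wade (1997). To our knowledge, the resolvent inequality and the matching rates are new.

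## 2 Preliminaries and Problem Statement

**MDP Model.** An MDP has $n\ge2$ states, finitely many state–action pairs (SAPs), and a discount factor $\gamma\in(0,1]$. A SAP $z$ has a state $\mathrm{st}(z)$, a reward $r^z\in[0,1]$ and a row vector $p^z$ of transition probabilities. The Bellman operator is
$$(TV)(i)=\max_{\mathrm{st}(z)=i}\{r^z+\gamma p^zV\}.$$
A policy attaining these maxima is *greedy* at $V$, and $TV-V$ is the *residual*.

We write $\mathrm{sp}(V)=\max_iV(i)-\min_iV(i)$. The notation $V\equiv W$ means that $V-W$ is a multiple of the all-ones vector $\mathbf 1$. The symbol $\|\cdot\|$ denotes the maximum norm on $\mathbb C^n$ and the induced matrix norm.

**Discounted and Average-reward MDPs.** Let $\pi^*$ be the optimal policy, which we take to be unichain. Denote its transition matrix by $P^*$ and its reward vector by $R^*$, and put $L=I-\gamma P^*$. For $\gamma<1$, let $V^*$ be its value vector and set $\rho^*=0$. For $\gamma=1$, let $V^*$ be its bias and $\rho^*$ its gain. In both cases $LV^*=R^*-\rho^*\mathbf 1$. The *advantage gap* is
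$$\delta=\min_{z\notin\pi^*}\{\rho^*+V^*(\mathrm{st}(z))-r^z-\gamma p^zV^*\},$$
with $\delta=\infty$ if every state has a single action. If $\mathrm{sp}(V-V^*)<\delta$, then $\pi^*$ is greedy at $V$.

**Preset Methods.** A preset method generates
$$V_k\equiv V_0+\sum_{j<k}\alpha_{kj}\,(TV_j-V_j).\tag{1}$$
The real coefficients $\alpha_{kj}$ may depend on $n$, $\gamma$, the horizon $t$ and the bound $\iota$ of Section 4, but not otherwise on the MDP. This class contains VI, its lazy version, every step-size schedule, momentum and anchored VI, and scheduled restarts. Multiples of $\mathbf 1$ affect neither spans nor greedy policies, so relative VI and the update of Mustafin et al. (2025) are also covered.

Define polynomials by $q_0=1$ and $q_k(\zeta)=1-\zeta\sum_{j<k}\alpha_{kj}q_j(\zeta)$. Each $q_k$ is real, has degree at most $k$, and satisfies $q_k(0)=1$. If $\pi^*$ is greedy at $V_0,\dots,V_t$, induction gives
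$$V_t-V^*\equiv q_t(L)(V_0-V^*),\qquad TV_t-V_t\equiv-Lq_t(L)(V_0-V^*).\tag{2}$$

A real polynomial $M$ in $L$ maps constant vectors to constant vectors. Shifting $x$ so that $\|x\|=\mathrm{sp}(x)/2$ therefore shows that
$$\mathrm{sp}(Mx)\le\|M\|\,\mathrm{sp}(x).\tag{3}$$

Our problem is to find the best worst-case bounds on the spans of the two vectors in (2).

## 3 Geometry of the Spectrum and a New Anchored Update

Throughout the paper,
$$\kappa=1+\frac2n,\qquad\omega=e^{2\pi\mathrm i/n}.$$
Both bounds come from the angle $\kappa\pi/2=\pi/2+\pi/n$, which is the argument of $\omega-1$. The lemmas of this section are proved in Appendix B.

**The Angle Is Attained.** The ring with mean jump $a$ has the eigenvalue
$$\mu_a=\frac1{1-a(\omega-1)}.$$
As $a$ grows from $0$, this eigenvalue leaves the point $1$ at the angle $\kappa\pi/2$. A polynomial that is small at all these points cannot grow quickly near $1$.

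**Lemma 3.1.** *Let $f$ be a real polynomial of degree at most $d$, and let $M=\sup_{a>0}|f(\mu_a)|$. For all $u\in\mathbb C$ with $|u|^{1/\kappa}\le5/6$,*
$$\Big|f\Big(\frac1{1-u}\Big)\Big|\le M\exp\big(3d\,|u|^{1/\kappa}\big).$$

**No Chain Has a Worse Angle.** The next lemma holds for every stochastic matrix, including reducible and non-diagonalizable ones.

**Lemma 3.2.** *Let $P$ be an $n\times n$ stochastic matrix, $\gamma\in(0,1]$ and $L=I-\gamma P$. Let $0<\beta\le\pi/4$. If $\lambda\ne0$ and $|\arg\lambda|\le\kappa\pi/2-\beta$, then $\lambda I+L$ is invertible and*
$$\|\lambda(\lambda I+L)^{-1}\|\le\frac8{\sin\beta}.$$

To prove it, we draw the entries of a complex vector as points in the plane. If the resolvent were too large, their convex hull would need more than $n$ vertices to close up.

**Fractionally Anchored VI.** Define weights $b_k$ and $\sigma_k$ by
$$b_k=\binom{k+4}4,\qquad A(w)=\sum_{k\ge1}\sigma_kw^k=\frac{w(2-w)}{20\,(1-w)^{\kappa}}.$$
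The new method is
$$V_k=V_0+\sum_{j<k}\frac{b_j}{b_k}\,\sigma_{k-j}\,(TV_j-V_j).\tag{4}$$
Its coefficients depend only on $n$. For comparison, the choice $b_k=k+1$ and $A(w)=w/(1-w)$ gives Halpern's update $V_k=\frac1{k+1}V_0+\frac k{k+1}TV_{k-1}$. The essential change is that residuals are summed to the fractional order $\kappa$.

**Lemma 3.3.** *Let $q_t$ be the polynomials of method (4), let $L$ be as in Lemma 3.2, and put $K=5\cdot10^4$. For all $t\ge0$,*
$$\|q_t(L)\|\le1600,\qquad\|Lq_t(L)\|\le K(t+1)^{-\kappa}.$$

## 4 Main Result

We use the assumption of Mustafin et al. (2025) and treat the contraction factor as a parameter.

**Assumption 4.1.** The optimal policy is unique, unichain and aperiodic, and $\mathrm{sp}\big((P^*)^{n^2}x\big)\le\iota\,\mathrm{sp}(x)$ for all $x\in\mathbb R^n$.

For a single-action MDP, the last condition says that the inequality in their Theorem 4.2 holds with the factor $\iota$. We allow any valid factor, not only the one produced by their proof. The choice $\iota=1$ adds nothing to their assumption.

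We fix $\iota\in[1/2,1]$ and $\gamma\le1$ such that the rate $\bar\gamma=\gamma\iota^{1/n^2}$ is at least $3/4$. Put
$$\eta=(1-\bar\gamma)^{n/(n+2)},\qquad H=\mathrm{sp}(V_0-V^*).$$

**Theorem 4.2.** *Fix $t\ge0$ and a preset method started at $V_0=0$. Each of the following inequalities holds, with $H>0$, on some $n$-state single-action MDP that has positive transition probabilities and satisfies Assumption 4.1:*
$$\mathrm{sp}(TV_t-V_t)\ge\frac{e^{-3\eta(t+1)}}{33\,(t+1)^{1+2/n}}\,H,\qquad\mathrm{sp}(V_t-V^*)\ge\frac{e^{-3\eta t}}2\,H.$$

The matching upper bound uses the condition
$$H<\delta/1600,\tag{5}$$
which holds for every starting point in a single-action MDP.

**Theorem 4.3.** *There are absolute constants $c,C>0$ with the following property. For every $t\ge0$, method (4) with scheduled restarts satisfies*
$$\mathrm{sp}(TV_t-V_t)\le\frac{C\,e^{-c\eta t}}{(t+1)^{1+2/n}}\,H,\qquad\mathrm{sp}(V_t-V^*)\le C\,e^{-c\eta t}\,H$$
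*on every $n$-state MDP for which Assumption 4.1 and (5) hold. No restarts are needed when $\bar\gamma=1$.*

*Proof.* The argument has three steps, which are carried out in Appendix C.

**Step 1:** On a ring, (2) reduces the error and the residual to polynomials evaluated at $\mu_a$.

**Step 2:** The identity $q_t(0)=1$ fixes the value of the first polynomial and the derivative of the second at $1/\bar\gamma$. By Lemma 3.1, neither can be small for all $a$. This gives Theorem 4.2.

**Step 3:** Lemma 3.3 keeps the iterates in the region where $\pi^*$ is greedy and bounds their residuals. Restarting every $\Theta(1/\eta)$ iterations gives Theorem 4.3. ∎

In the corollaries, $\epsilon\le1/100$ and all hidden constants are absolute. Iteration counts refer to the best preset method, in the worst case under Assumption 4.1 and (5). The lower bounds remain valid if (5) is dropped.

**Corollary 4.4.** *In the discounted case, reaching $\mathrm{sp}(V_t-V^*)\le\epsilon H$ takes*
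$$\Theta\left(\frac{\log(1/\epsilon)}{\big(\log(1/\gamma)+\frac{\log(1/\iota)}{n^2}\big)^{n/(n+2)}}\right)$$
*iterations. On MDPs with $n+1$ states satisfying Assumption 4.1, without (5), at least this order of iterations is needed for the greedy policy to be $\epsilon$-optimal.*

**Corollary 4.5.** *In the average-reward case with $\iota<1$, reaching $\mathrm{sp}(V_t-V^*)\le\epsilon H$ takes*
$$\Theta\left(\Big(\frac{n^2}{\log(1/\iota)}\Big)^{n/(n+2)}\log\frac1\epsilon\right)$$
*iterations. With $\iota=1$, reaching $\mathrm{sp}(TV_t-V_t)\le\epsilon H$ takes $\Theta(\epsilon^{-n/(n+2)})$ iterations.*

## 5 Discussion and Conclusion

**Discussion. Comparison with Mustafin et al. (2025) and Lee and Ryu (2025).** Theorem 4.2 is consistent with geometric convergence on each fixed MDP, because the hard ring depends on $t$. Mustafin et al. make no claim that $\iota$ stays away from $1$. The theorem does show that, for preset methods, the sublinear worst case survives both the passage to the span seminorm and the passage to $t\ge n^2$.

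Indeed, for $\gamma=\iota=1$ and $t+1\le2^n$, it gives
$$\mathrm{sp}(TV_t-V_t)\ge\frac{H}{132(t+1)}.$$
Lee and Ryu (2025, Corollary 2) show that anchored VI satisfies $\|TV_t-V_t-\rho^*\mathbf 1\|\le8\|V_0-V^*\|/(t+1)$ when the optimal gain is constant. After shifting $V^*$, this bounds the span of the residual by $8H/(t+1)$. Anchored VI is therefore optimal among preset methods, up to a constant, for $2^n$ iterations and with any number of actions.

Conversely, Theorem 4.3 gives $o(1/t)$ whenever $n=o(\log t)$. Against preset methods, single-action examples for the $1/t$ bound thus need exactly $\Theta(\log t)$ states, compared with the $t+2$ states used before.

**Discussion on the Restrictions.** Some restriction on the coefficients is necessary. In a single-action unichain MDP, $L$ is invertible modulo constants. By the Cayley–Hamilton theorem, MDP-dependent coefficients can then achieve $V_{n-1}\equiv V^*$. Our bounds therefore do not apply to Krylov methods, Anderson acceleration or policy iteration.

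Two questions remain open. We do not know whether the exponent $1+2/n$ is attainable with several actions from an arbitrary starting point. For $\gamma=1$, our lower bounds concern the residual and the value error, and not the gain of the greedy policy. The constants in Theorem 4.3 are also large, since its purpose is to show that Theorem 4.2 is sharp.

**Conclusion.** For policy evaluation with $n$ states, preset acceleration reduces the dependence on the effective horizon $1/(1-\bar\gamma)$ to the power $n/(n+2)$, and no further. This exponent connects the square-root speed-up at $n=2$ with the absence of acceleration as $n\to\infty$. It is the same for the discounted and average-reward criteria.

## A Details of the Ring MDP

**Transitions.** The states are the residues $0,\dots,n-1$ modulo $n$, each with one action. Let $(Sx)(j)=x(j+1)$ and $\theta=\iota^{1/n^2}$. For $a>0$, set
$$P_a=\frac1{1+a}\sum_{k\ge0}\Big(\frac a{1+a}\Big)^kS^k,\qquad P^*=\theta P_a+\frac{1-\theta}n\mathbf 1\mathbf 1^\top.$$
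The example in Section 1 has $\theta=1$. All entries of $P^*$ are positive and $\mathrm{sp}(P^*x)\le\theta\,\mathrm{sp}(x)$, so Assumption 4.1 holds.

The vector $\xi(j)=\omega^j$ has zero sum and satisfies $S\xi=\omega\xi$. Hence $P_a\xi=\mu_a\xi$ and
$$L\xi=(1-\bar\gamma\mu_a)\,\xi.\tag{6}$$

**Rewards.** For a complex number $\nu$ with $|\nu|=1$, put
$$x=\mathrm{Re}(\nu\xi),\qquad R^*=\tfrac12\mathbf 1-\tfrac14Lx.$$
Since $\|Lx\|\le2$, the rewards lie in $[0,1]$. Under either criterion $V^*\equiv-x/4$. For $V_0=0$, this gives $V_0-V^*\equiv x/4$ and $H\le1/2$.

## B Proofs for Section 3

*Proof of Lemma 3.1.* Let $F(u)=f(1/(1-u))$. This rational function is finite at infinity. Its only possible pole is $u=1$, of order at most $d$.

Since $\omega-1=2\sin(\pi/n)e^{\mathrm i\kappa\pi/2}$, we have $|F|\le M$ on the ray $\arg u=\kappa\pi/2$. The same holds on the conjugate ray because $f$ is real, and at $0$ and $\infty$ by continuity. The closed sector $|\arg u|\ge\kappa\pi/2$ contains no pole, so $|F|\le M$ there by the maximum principle. For $n=2$, this sector is just the ray.

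The remaining points have the form $u=s^\kappa$ with $\mathrm{Re}\,s>0$. In the closed right half-plane, $1-s^\kappa$ vanishes only at $s=1$, and this zero is simple. Hence
$$s\mapsto F(s^\kappa)\Big(\frac{1-s}{1+s}\Big)^d$$
is holomorphic in the open half-plane and continuous on its closure, including infinity. Its modulus is at most $M$ on the imaginary axis, and therefore on the whole half-plane. For $|s|<1$, we obtain
$$|F(s^\kappa)|\le M\Big(\frac{1+|s|}{1-|s|}\Big)^d.$$

Finally, $\log\frac{1+y}{1-y}\le3y$ for $y\in[0,5/6]$. Indeed, the left side is convex, vanishes at $0$, and equals $\log11<5/2$ at $5/6$. ∎

*Proof of Lemma 3.2.* It suffices to show that
$$(\lambda I+L)x=\lambda g,\quad\|g\|\le1\quad\Longrightarrow\quad B:=\|x\|\le8/\sin\beta.$$
Taking $g=0$ and rescaling $x$ then gives invertibility. By conjugation, we may assume $\arg\lambda\ge0$.

**Step 1: Two easy cases.** Suppose $\arg\lambda\le\pi/4$. An entry of maximal modulus gives $|1+\lambda|B\le B+|\lambda|$. Hence $B\le|\lambda|/\mathrm{Re}\,\lambda\le\sqrt2$.

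Suppose $n=2$. Then $P=\Pi+\mu(I-\Pi)$ for a stochastic projection $\Pi$ and some $\mu\in[-1,1]$, so
$$\lambda(\lambda I+L)^{-1}=\frac\lambda{\lambda+1-\gamma}\,\Pi+\frac\lambda{\lambda+1-\gamma\mu}\,(I-\Pi).$$
The distance from $\lambda$ to $(-\infty,0]$ is at least $|\lambda|\sin\beta$. The norm is therefore at most $3/\sin\beta$.

From now on, $n\ge3$ and $\arg\lambda>\pi/4$. Assume for a contradiction that $B>8/\sin\beta$.

**Step 2: Drift at large entries.** Call an index $j$ *large* if $|x_j|>1/\sin\beta$. Define
$$v_j=\gamma\sum_kP_{jk}(x_k-x_j)=(\lambda+1-\gamma)x_j-\lambda g_j.$$
For a large $j$,
$$v_j/x_j=\lambda(1-g_j/x_j)+1-\gamma.$$
Here $|g_j/x_j|<\sin\beta$, so $1-g_j/x_j$ is nonzero and has argument in $(-\beta,\beta)$. Thus $\lambda(1-g_j/x_j)$ has argument in $(0,\kappa\pi/2)$. Adding $1-\gamma\ge0$ preserves this property. We conclude that $v_j\ne0$ and
$$\chi_j:=\arg(v_j/x_j)\in(0,\ \pi/2+\pi/n).$$

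**Step 3: The convex hull.** Relabel the states so that $x_1,\dots,x_m$ are the vertices of the convex hull of the entries, in counterclockwise order, with $|x_1|=B$. Then $m\le n$. Let
$$h(\varphi)=\max_k\mathrm{Re}(x_ke^{-\mathrm i\varphi}).$$
Vertex $x_j$ attains this maximum on a closed arc $J_j$ of directions, of length $\ell_j>0$. These arcs follow one another around the circle, and $\sum_j\ell_j=2\pi$. Let $h_j$ be the value of $h$ at the end of $J_j$, and put $h_0=h_m$.

For $\varphi\in J_j$, the definition of $v_j$ gives $\mathrm{Re}(v_je^{-\mathrm i\varphi})\le0$. If $j$ is large, this means $\cos(\chi_j-y)\le0$ for $y=\varphi-\arg x_j$. Modulo $2\pi$, we thus have $y\in[\chi_j-3\pi/2,\ \chi_j-\pi/2]$. As $\varphi$ runs over $J_j$, the angle $y$ therefore runs over an interval
$$[y_j-\ell_j,\ y_j]\subset(-3\pi/2,\ \pi/n),$$
and
$$h_{j-1}=|x_j|\cos(y_j-\ell_j),\qquad h_j=|x_j|\cos y_j.\tag{7}$$

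**Step 4: All vertices are large.** Concavity of $\log\cos$ gives $\cos^n(\pi/n)\ge\cos^3(\pi/3)=1/8$. We show by induction that $h_j\ge B\cos^j(\pi/n)$ for $1\le j\le m$.

Vertex $1$ is large and $\arg x_1\in J_1$. Hence $0\le y_1<\pi/n$, which proves the claim for $j=1$.

Suppose the claim holds for $j-1$. Then $|x_j|\ge h_{j-1}\ge B/8$, so $j$ is large. Since $h_{j-1}>0$, (7) forces $y_j-\ell_j>-\pi/2$. If $y_j\le0$, then $h_j\ge h_{j-1}$. Otherwise,
$$h_j\ge|x_j|\cos(\pi/n)\ge h_{j-1}\cos(\pi/n).$$
This completes the induction. In particular $h_0=h_m>0$, and so $[y_j-\ell_j,y_j]\subset(-\pi/2,\pi/n)$ for every $j$.

**Step 5: The polygon cannot close.** Since $\tan$ is strictly increasing, (7) gives
$$\log\frac{h_j}{h_{j-1}}=-\int_{y_j-\ell_j}^{y_j}\tan y\,dy>-\int_{\pi/n-\ell_j}^{\pi/n}\tan y\,dy=:\Gamma(\ell_j).$$
On $[0,\pi/2+\pi/n)$ we have $\Gamma'(\ell)=\tan(\ell-\pi/n)$, so $\Gamma$ is convex. Also $\Gamma(2\pi/n)=0$. The tangent line at this point gives $\Gamma(\ell)\ge(\ell-2\pi/n)\tan(\pi/n)$. Summing over $j$, we obtain
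$$0>2\pi\Big(1-\frac mn\Big)\tan\frac\pi n\ge0,$$
a contradiction. ∎

*Proof of Lemma 3.3.* The case $t=0$ is immediate, so let $t\ge1$.

**Step 1: Generating function.** By (4),
$$b_kq_k(L)=b_kI-L\sum_{j<k}\sigma_{k-j}b_jq_j(L).$$
Since $\sum_kb_kw^k=(1-w)^{-5}$, we have the formal power series identity
$$\sum_{k\ge0}b_kq_k(L)w^k=(1-w)^{-5}G(w),\qquad G(w)=(I+A(w)L)^{-1}.\tag{8}$$

**Step 2: Bounds in the unit disc.** For $|w|<1$, put $s=1-w$ and $\Lambda=|s|/(1-|w|)\ge1$. Then $\mathrm{Re}\,s\ge1-|w|$, $|s|<2$, and $A(w)=(1-s^2)/(20s^\kappa)$. We claim that $G(w)$ exists and
$$\|G(w)\|\le24\Lambda,\qquad\|LG(w)\|\le700\Lambda|s|^\kappa.\tag{9}$$

If $|s|\ge1/2$, then $1+|s|^2\le5|s|^\kappa$, so $|A(w)|\le1/4$. Since $\|L\|\le2$, the Neumann series gives $\|G\|\le2$ and $\|LG\|\le4\le16|s|^\kappa$.

If $|s|<1/2$, let $\lambda=1/A(w)$ and $\tau=\pi/2-|\arg s|\in(0,\pi/2]$. We have
$$|\mathrm{Im}(1-s^2)|=|s|^2\sin2\tau\le\tau/2,\qquad\mathrm{Re}(1-s^2)\ge3/4.$$
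Thus $|\arg(1-s^2)|\le2\tau/3$, and
$$|\arg\lambda|\le\kappa(\pi/2-\tau)+2\tau/3\le\kappa\pi/2-\tau/3.$$
Apply Lemma 3.2 with $\beta=\tau/3$ to $G=\lambda(\lambda I+L)^{-1}$. It gives
$$\|G\|\le\frac8{\sin(\tau/3)}\le\frac{24}{\sin\tau}=\frac{24|s|}{\mathrm{Re}\,s}\le24\Lambda.$$
Moreover, $LG=\lambda(I-G)$, where $|\lambda|\le\frac{80}3|s|^\kappa$ and $\|I-G\|\le25\Lambda$. This proves (9).

**Step 3: Extracting coefficients.** By Step 2, $G$ is holomorphic in the unit disc, so (8) converges there. Consider the circle $|w|=r$ with $r=t/(t+1)$. For $p\in\{0,\kappa\}$, the inequalities $|s|\ge1-r$ and $p\le2$ give
$$|s|^{-5}\Lambda|s|^p\le(1-r)^{p-3}|s|^{-2}.$$
The mean of $|s|^{-2}$ over the circle is $1/(1-r^2)\le1/(1-r)$. The left side therefore has mean at most $(t+1)^{4-p}$.

We also have $r^{-t}\le e$ and $b_t\ge(t+1)^4/24$. Cauchy's formula and (9) now yield
$$\|q_t(L)\|\le24\cdot24e<1600,\qquad\|Lq_t(L)\|\le700\cdot24e\,(t+1)^{-\kappa}<K(t+1)^{-\kappa}.\qquad∎$$

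## C Proofs for Section 4

*Proof of Theorem 4.2.* We use the ring of Appendix A and the polynomials
$$f_0(\mu)=q_t(1-\bar\gamma\mu),\qquad f_1(\mu)=(1-\bar\gamma\mu)\,q_t(1-\bar\gamma\mu).$$
Put $M_k=\sup_{a>0}|f_k(\mu_a)|$ for $k=0,1$. By (2) and (6),
$$V_t-V^*\equiv\tfrac14\mathrm{Re}\big(\nu f_0(\mu_a)\xi\big),\qquad TV_t-V_t\equiv-\tfrac14\mathrm{Re}\big(\nu f_1(\mu_a)\xi\big).\tag{10}$$

Given $a$ and $k$, choose $\nu$ so that $\nu f_k(\mu_a)=|f_k(\mu_a)|$. For every $n\ge2$ we have $\mathrm{sp}(\mathrm{Re}\,\xi)\ge3/2$. The corresponding vector in (10) therefore has span at least
$$\tfrac38|f_k(\mu_a)|\ge\tfrac34|f_k(\mu_a)|\,H.$$
If this span is positive, then $H>0$ by (2). It remains to bound $M_0$ and $M_1$ from below.

Let $F_k(u)=f_k(1/(1-u))$ and $u_0=1-\bar\gamma$. Then $u_0^{1/\kappa}=\eta\le1/2$. Since $q_t(0)=1$,
$$F_0(u_0)=1,\qquad F_1'(u_0)=-1/\bar\gamma.$$
Lemma 3.1 at $u_0$ gives
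$$M_0\ge e^{-3\eta t}.\tag{11}$$

Next, let $d=t+1$. On the disc $|u-u_0|\le(3d)^{-\kappa}$, subadditivity of $y\mapsto y^{1/\kappa}$ gives
$$|u|^{1/\kappa}\le\eta+\frac1{3d}\le\frac56.$$
Thus $F_1$ is holomorphic on this disc, and $|F_1|\le M_1e^{3\eta d+1}$ there by Lemma 3.1. Cauchy's estimate yields
$$1\le|F_1'(u_0)|\le(3d)^\kappa M_1e^{3\eta d+1}.$$
Since $3^\kappa\le9$, we obtain $M_1\ge d^{-\kappa}e^{-3\eta d}/(9e)$.

Finally, $\frac34>\frac12$ and $\frac34\cdot\frac1{9e}>\frac1{33}$. Choosing $a$ that nearly attains the relevant supremum proves each inequality. ∎

*Proof of Theorem 4.3.* First run the method with the affine operator $V\mapsto R^*+\gamma P^*V$ in place of $T$, so that (2) holds. If $\bar\gamma=1$, both bounds follow from (3) and Lemma 3.3.

Let $\bar\gamma<1$. Assumption 4.1 and $\iota\ge1/2$ give
$$\mathrm{sp}\big((\gamma P^*)^kx\big)\le\gamma^k\iota^{\lfloor k/n^2\rfloor}\mathrm{sp}(x)\le2\bar\gamma^k\,\mathrm{sp}(x).$$
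Letting $l\to\infty$ in $x=\sum_{k<l}(\gamma P^*)^kLx+(\gamma P^*)^lx$, we get
$$\mathrm{sp}(x)\le\frac2{1-\bar\gamma}\,\mathrm{sp}(Lx)=2\eta^{-\kappa}\,\mathrm{sp}(Lx).$$
Put $N=\lfloor6K/\eta\rfloor$. By Lemma 3.3, a run of $N$ iterations multiplies the span of the error by at most
$$2K\big((N+1)\eta\big)^{-\kappa}\le1/3.$$

Perform $m=\lfloor t/(2N)\rfloor$ such runs, each starting from the previous output. Then perform one run with the remaining $t-mN\ge t/2$ iterations. The result is a preset method. Since $m\ge\eta t/(12K)-1$, Lemma 3.3 applied to the last run gives
$$\mathrm{sp}(TV_t-V_t)\le4eK\,(t+1)^{-\kappa}e^{-\eta t/(12K)}H,\qquad\mathrm{sp}(V_t-V^*)\le1600e\cdot e^{-\eta t/(12K)}H.$$

For either value of $\bar\gamma$, every iterate satisfies $\mathrm{sp}(V_k-V^*)\le1600H<\delta$ by Lemma 3.3 and (5). Hence $\pi^*$ is greedy at every iterate, and the run with $T$ coincides with the affine run. ∎

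*Proof of Corollary 4.4.* Theorem 4.2 requires $t\ge\log(1/(2\epsilon))/(3\eta)$. By Theorem 4.3, $t=\lceil\log(C/\epsilon)/(c\eta)\rceil$ suffices. The first claim follows because
$$1-\bar\gamma\le\log(1/\bar\gamma)\le\tfrac43(1-\bar\gamma),\qquad\log(1/\bar\gamma)=\log(1/\gamma)+\frac{\log(1/\iota)}{n^2}.$$

For the second claim, suppose $t\le\log(1/(11\epsilon))/(3\eta)$. By (11), $M_0\ge11\epsilon$. Since $\gamma\ge3/4$, there is an $a$ with $\gamma|f_0(\mu_a)|/4>2\epsilon$. Take this ring, with $\nu f_0(\mu_a)=|f_0(\mu_a)|$.

Add a state $o$ that cannot be reached from the ring, and give it two SAPs:

- $z$ moves to a uniformly random ring state and has reward $\frac12$.
- $z'$ moves to state $0$ and has reward $\frac12+\frac\gamma4x(0)-2\epsilon$, which lies in $[0,1]$.

The iterates on the ring are unchanged. There $V^*\equiv-x/4$, and $x$ has mean zero. Hence $z'$ is worse than $z$ by exactly $2\epsilon$ with respect to $V^*$, and the optimal policy is unique. Every row of its transition matrix puts mass at least $(1-\theta)/n$ on each ring state, so this matrix still contracts spans by $\theta$. The policy is also unichain and aperiodic, so Assumption 4.1 holds.

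With respect to $V_t$, equation (10) shows that the one-step value of $z'$ exceeds that of $z$ by $\gamma|f_0(\mu_a)|/4-2\epsilon>0$. The greedy policy therefore selects $z'$ and loses $2\epsilon$ at $o$. ∎

*Proof of Corollary 4.5.* For $\iota<1$, the first paragraph of the previous proof applies with $\gamma=1$.

For $\iota=1$, we have $\eta=0$. Theorem 4.2 requires $t+1\ge(33\epsilon)^{-1/\kappa}$. This forces $t\ge1$, and hence $t\ge(t+1)/2$. By Theorem 4.3, $t=\lceil(C/\epsilon)^{1/\kappa}\rceil$ suffices. Since $1/\kappa=n/(n+2)$, the claim follows. ∎
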